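# Counterflow: Latency-Optimal AllReduce with Asymptotically Minimal Congestion for Almost All Ring and Square Torus Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

An AllReduce on a ring or torus pays for its number of steps and for its transmission delay, which sums the heaviest link load over all steps. On a two-port ring of $n=3^s$ nodes, the Trivance algorithm of Juerss, Addanki and Schmid takes the minimum of $\log_3 n$ steps, with a delay of $(n-1)/2$ vectors.

We present Counterflow, which takes the same number of steps with delay $3n/8+O(n^{2/3})$. The constant $3/8$ is optimal for static schedules, even with coding. Like Bruck's algorithm, Counterflow lets a node send both messages in the same direction. If this is forbidden, we prove that Trivance is exactly optimal for $n=3^s$. Even under the stricter rule, we reduce its delay by an asymptotically optimal factor of two to four, in the minimum number $T$ of steps, whenever $n\le(2/3-\varepsilon)3^T$.

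On tori of fixed dimension $D$, bounded aspect ratio and longest side $a$, the least delay in $T$ steps is $(1+o(1))\,an/(8(2D+1)^{T-1})$. This holds when $(2D+1)^T\ge(1+a^{-1/4})n$ and the expression tends to infinity (on rings, faster than $\log n$). For $D\ge2$, coming within a factor $1+\varepsilon$ of the ideal delay takes $(1+1/D)\log_{2D+1}n\pm O_\varepsilon(1)$ steps, under either port rule.

## 1 Introduction

AllReduce gives every node the sum of all input vectors. On rings and tori, a logarithmic number of steps forces messages to travel many hops and therefore to share links. The resulting cost is the transmission delay $\Gamma$, measured in units of the time to send one vector over one link.

A sequence of algorithms has lowered this cost on rings. Recursive Doubling takes $\log_2 n$ steps with $\Gamma\approx n$, and Swing [5] reduces the delay to about $n/3$. With two ports, Bruck's pattern [2, 3] needs only $\log_3 n$ steps, but has $\Gamma\approx3n/2$. Juerss, Addanki and Schmid [1] prove that their algorithm Trivance also finishes in $\log_3 n$ steps for $n=3^s$, with $\Gamma=(n-1)/2$. To our knowledge, this is the best previous delay at the minimum step count. It comes without a matching lower bound, and its torus version still takes $\log_3 n$ steps although $2D$ ports permit $\log_{2D+1}n$.

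We determine how much congestion a given number of steps forces. Our contributions, all for static schedules, are the following.

- **A better latency-optimal algorithm.** For $n=3^s$, Counterflow takes $\log_3 n$ steps with $\Gamma\le\frac38n+\frac{11}8n^{2/3}$ (Theorem 2). Every algorithm with this step count has $\Gamma\ge\frac38(n-1/n)$ (Theorem 1).
- **The effect of the port rule.** Suppose that each node may send and receive only one message per direction. Then $(n-1)/2$ is the exact optimum for $n=3^s$ and $s$ steps (Theorem 3). For $(3/2+\varepsilon)n\le3^T\le n^{5/4}$, the restriction asymptotically costs nothing (Theorem 4).
- **The tradeoff between steps and delay.** For tori of fixed dimension and bounded aspect ratio, we match the lower bound up to a lower-order term and an additive $O(1)$, or $O(\log n)$ on rings. The only exception is the minimum step count when $n$ lies in a narrow window ending at a power of $2D+1$ (Theorem 5).
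- **Near-ideal delay in few steps.** On such tori with $D\ge2$, we determine up to an additive constant the number of steps needed for a delay within $1+\varepsilon$ of the ideal $1/D$ (Theorem 6).

## 2 Model and Preliminaries

The network is a torus $\mathbb Z_{a_1}\times\dots\times\mathbb Z_{a_D}$ with bidirectional links, sides at least 3, longest side $a$, and $n$ nodes. A ring has $D=1$. We put $q=2D+1$ and write $e_1,\dots,e_D$ for the unit vectors. The dimension and a bound on the ratios $a/a_d$ are fixed, and implied constants may depend on them.

### 2.1 Steps, Ports and Delay

In each step, a node sends at most $2D$ messages and receives at most $2D$. The schedule is static: the endpoints, length and route of each message are fixed in advance. Routes are simple paths, and intermediate nodes only forward.

Each input has $m$ bits. The *load* of a directed link in a step is the number of bits routed over it, divided by $m$. The *delay* $\Gamma$ is the sum over all steps of the largest load. An algorithm with $T$ steps then takes time $T\alpha+\Gamma m\beta$, where $\alpha$ is the startup latency and $\beta$ the time per bit. This is the congestion-aware cost of [1], whose transmission delay factor equals $D\Gamma$.

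An algorithm is *port-exclusive* if, in every step, the messages sent by a node have distinct first links and the messages received by it have distinct last links. Trivance has this property. The two-port Bruck algorithm with which [1] compares it does not. We treat both conventions and require port-exclusivity only where stated. Link sharing is always charged in full.

### 2.2 The Reduction

Our algorithms work for every associative and commutative coordinatewise operation, which we call a sum. They count each input exactly once and use shortest paths. Theorems 5 and 6 assume, as usual, that vectors can be split into equal chunks.

Our lower bounds hold for addition in any abelian group with $2^m$ elements. They allow a message to be an arbitrary function of what its sender knows.

### 2.3 A Lower Bound for Every Step Count

A *chain* is a possibly empty sequence of messages in strictly increasing steps, each starting where the previous one ended.

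**Lemma 1 (Cuts).** *Let $u\ne v$. A set $E$ of messages that meets every chain from $u$ to $v$ has total length at least $m$.*

*Proof.* Set all inputs except that of $u$ to zero. Suppose that two inputs of $u$ produce the same contents on $E$. By induction on the steps, any node whose state differs between the two executions has been reached from $u$ by a chain avoiding $E$. Hence $v$ has the same output in both, and the two inputs are equal. The contents of $E$ therefore take $2^m$ different values. ∎

In particular, every pair is joined by a chain, so $q^T\ge n$. Define

$$\rho=\frac{q^T}{n}\ge1,\qquad \Phi=\frac{qa}{8\rho}=\frac{an}{8q^{T-1}}.$$

**Theorem 1 (Delay lower bound).** *Every AllReduce with $T$ steps has $\Gamma\ge(1-a^{-2})\Phi$.*

*Proof.* We adapt the classical path-counting bound for bisections [10]. Let $A$ consist of $\lfloor a/2\rfloor$ consecutive layers along the longest dimension. At least $(1-a^{-2})n^2/4$ pairs $(u,v)$ have $u\in A$ and $v\notin A$. For each such pair, consider the messages from $A$ to its complement that lie on a chain from $u$ to $v$. By Lemma 1, they contain at least $m$ bits.

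The sender of a message in step $t\in\{1,\dots,T\}$ has been reached from at most $q^{t-1}$ nodes, and its receiver can still reach at most $q^{T-t}$. Each message thus counts for at most $q^{T-1}$ pairs. So at least $(1-a^{-2})mn^2/(4q^{T-1})$ bits leave $A$. They use $2n/a$ directed links, which together carry at most $(2n/a)\Gamma m$ bits. ∎

### 2.4 State-of-the-art Algorithms

**Bruck and Trivance.** In step $t=0,1,\dots$, each node sends its current sum to two peers. Bruck's pattern uses the offsets $3^t$ and $2\cdot3^t$, and Trivance uses $\pm3^t$. After $k$ steps, a node holds the sum over $3^k$ consecutive nodes. This window ends at the node for Bruck and is centered on it for Trivance. The extension of Trivance to other ring sizes in [1] also has delay at least $(n-1)/2$.

**Bucket.** This algorithm [7] uses only neighbor messages and has essentially the ideal delay $1/D$, but its step count is linear in $a$.

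The table compares leading terms. The labels (L) and (B) mark the latency- and bandwidth-oriented variants of Trivance.

| Network | Algorithm | Steps | $D\Gamma$ |
|---|---|---|---|
| Ring, $n=3^s$ | Bruck | $\log_3n$ | $3n/2$ |
| | Trivance (L) | $\log_3n$ | $n/2$ |
| | **Theorem 2** | $\log_3n$ | $3n/8$ |
| | **Theorem 4** | $\log_3n+1$ | $n/8$ |
| Square torus, $D\ge2$ | Trivance (L) | $\log_3n$ | $Da/2$ |
| | Trivance (B) | $2\log_3n$ | $(3^D-1)/(3^D-3)$ |
| | **Theorem 5** (almost all $a$) | $\lceil\log_qn\rceil$ | $Dqa/(8\rho)$ |
| | **Theorem 6** | $(1+\frac1D)\log_qn+O(1/\varepsilon)$ | $1+\varepsilon$ |

## 3 Motivation

A Trivance chain follows the balanced ternary digits of its displacement, so it often reverses direction. Its average length is $\frac23\sum_t3^t\approx n/3$, while the average distance on the ring is about $n/4$. Bruck's chains never reverse, but half of them go the long way round. We want almost all chains to keep one direction and to cover at most half the ring, apart from short local moves.

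The idea is easiest to see with one port and $n=2^s$. Adjacent nodes form pairs and exchange their inputs. One node of each pair then runs a doubling pattern clockwise, and the other runs it counterclockwise. After $s-2$ such steps, each holds the sum over half the ring. A last exchange between neighbors joins complementary halves. The delay is $1+(1+2+\dots+2^{s-3})+1=n/4+1$, below Swing's $n/3$.

With two ports and $n=3^s$, nothing divides evenly in two and no step can be spared. We therefore pair up all but one index of a large block and serve the remainder with Trivance.

## 4 Counterflow

Write $n=b^2w$ with $b=3^r$, $w=3^k$, $r\ge1$ and $k\ge2$. Put $h=(b-1)/2$. The node at position $zb^2+ib+j$ is called $(z,i,j)$, where $z\in\mathbb Z_w$ and $0\le i,j<b$. Nodes with the same $z$ form a *cell*, and nodes with the same $(z,i)$ form a *row*.

### 4.1 Communication Pattern

For $0\le I,J<h$ and $y=2z+f\in\mathbb Z_{2w}$ with $f\in\{0,1\}$, let

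$$F_{IJ}(y)=(z,\,2I+f,\,2J),\qquad G_{IJ}(y)=(z,\,2I+f,\,2J+1).$$

We call $F_{IJ}$ a *forward lane* and $G_{IJ}$ a *backward lane*. The remaining nodes have $i=b-1$ or $j=b-1$. They form $2b-1$ *plain lanes*, one for each such pair $(i,j)$, indexed by $z$. Every lane lists its nodes in ring order.

The nodes are also partitioned into *teams* of size $b$. For each $J<h$ and $y=2z+f$, there is a team

$$\{F_{IJ}(y),\ G_{IJ}(y+1):0\le I<h\}\ \cup\ \{(z,\,b-1,\,2J+f)\}.$$

For each $z$, there is also a team $\{(z,i,b-1):0\le i<b\}$.

To *combine* $b$ nodes, number them in ring order. In step $t=0,\dots,r-1$, every three nodes whose numbers differ only in ternary digit $t$ exchange and add their values. Counterflow has three phases.

1. Combine each row.
2. For $t=0,\dots,k-1$, every node sends its value to two nodes of its lane and adds the two values it receives. The lane offsets are $3^t$ and $2\cdot3^t$ on forward lanes, their negatives on backward lanes, and $\pm3^t$ on plain lanes.
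3. Combine each team.

This takes $2r+k=\log_3n$ steps. As in Trivance, every node sends two vectors per step.

### 4.2 Correctness and Congestion

**Lemma 2 (Coverage).** *Every node ends with the sum of all inputs.*

*Proof.* Let $R(z,i)$ be the sum of row $(z,i)$, and put $R_I(2z+f)=R(z,2I+f)$. After Phase 2, the node $F_{IJ}(y)$ holds the sum of $R_I(y-w+1),\dots,R_I(y)$. The node $G_{IJ}(y+1)$ holds the sum of $R_I(y+1),\dots,R_I(y+w)$. These ranges partition $\mathbb Z_{2w}$. The two nodes thus account exactly once for every row with $i\in\{2I,2I+1\}$. A plain-lane node $(z,i,j)$ holds $\sum_{z'}R(z',i)$. Hence the members of any team account for each row exactly once. ∎

**Lemma 3 (Congestion).** *Counterflow has delay*

$$\Gamma\le\frac{(3b-1)(b+1)(w-1)}8+\frac{(3b+1)(b-1)}2.$$

*Proof.* A row or team lies within two consecutive cells, which span less than half the ring. Its messages therefore stay between its extreme members. In step $t$ of a combine, a link separates at most $3^t$ triples, each of which sends two messages across it per direction. One combine thus puts load at most $2\cdot3^t$ on a link, and these bounds sum to $b-1$.

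Rows do not overlap, so Phase 1 costs $b-1$. Of the $b$ teams with a given $z$, only the $h$ teams with odd $y$ extend into the next cell. Each link is therefore spanned by at most $b+h$ teams, and Phase 3 costs at most $(b+h)(b-1)$. The two phases give the second term.

Messages in Phase 2 travel at most $n/3$ hops, so their shortest routes have the intended direction. In step $t$, a forward lane puts load $3^{t+1}$ on every clockwise link, and a backward lane does so on every counterclockwise link. A plain lane puts load $3^t$ on every link. The total is $(3h^2+2b-1)3^t=\frac14(3b-1)(b+1)3^t$. Summing over $t$ gives the first term. ∎

**Theorem 2 (Optimal leading constant).** *On a ring of $n=3^s$ nodes, the least delay $\Gamma^*$ of an AllReduce with $\log_3n$ steps satisfies*

$$\frac38\Big(n-\frac1n\Big)\le\Gamma^*\le\frac38n+\frac{11}8n^{2/3}.$$

*Proof.* The lower bound is Theorem 1. For $s\le3$, Trivance meets the upper bound. For $s\ge4$, take $r=\lfloor s/3\rfloor$, so that $b=3^{-x}n^{1/3}$ with $x\in\{0,\frac13,\frac23\}$. Lemma 3 gives

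$$\Gamma\le\frac{3n}8+\frac n{4b}+\frac{9b^2}8=\frac{3n}8+\Big(\frac{3^x}4+\frac{9^{1-x}}8\Big)n^{2/3}.$$

The bracket is at most $11/8$ in all three cases. ∎

### 4.3 One Message per Direction

Forward lanes send both messages clockwise. At powers of three, no improvement is possible without giving up port-exclusivity.

**Theorem 3 (Exact port-exclusive optimum).** *On a ring of $n=3^s$ nodes, every port-exclusive AllReduce with $s$ steps has $\Gamma\ge(n-1)/2$. Trivance attains this value.*

*Proof.* Give each message its signed hop count $\delta$, positive if it travels clockwise. Let $M_t(x)$ be the $n\times n$ identity matrix plus, for each message $u\to v$ of step $t$, a term $x^\delta$ in entry $(u,v)$.

The product $M_1(1)\cdots M_s(1)$ counts chains. Its entries are at least 1 and its row sums are at most $3^s=n$, so it is the all-ones matrix. This has three consequences.

- Every node sends two messages in every step, since otherwise fewer than $3^s$ chains would start there. By port-exclusivity, the clockwise messages of a step form a permutation of the nodes.
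- Every message is the only chain between its endpoints, so it has at least $m$ bits by Lemma 1.
- The nullities $\kappa_t$ of the matrices $M_t(1)$ satisfy $\sum_t\kappa_t\ge n-1$, since the product has rank one.

Fix $t$, and let $H^+$ and $H^-$ be the total numbers of clockwise and counterclockwise hops in that step. Expand $\det M_t(x)$ by choosing one of the three terms in each row. All exponents lie in $[-H^-,H^+]$. Only the all-clockwise choice has exponent $H^+$, and its coefficient is $\pm1$. Thus $p(x)=x^{H^-}\det M_t(x)$ is a nonzero polynomial of degree at most $H^++H^-$.

Let $\zeta^n=1$. Since $\delta\equiv v-u\pmod n$, we have $M_t(\zeta)=Z^{-1}M_t(1)Z$ with $Z=\operatorname{diag}(\zeta^u)$. So $M_t(\zeta)$ has nullity $\kappa_t$. After constant invertible column operations, $\kappa_t$ columns of $M_t(x)$ vanish at $\zeta$. Hence $\zeta$ is a root of $p$ of multiplicity at least $\kappa_t$.

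There are $n$ such roots, so $H^++H^-\ge n\kappa_t$. One of the $2n$ directed links therefore has load at least $\kappa_t/2$. Summing over $t$ proves the bound. ∎

### 4.4 Other Ring Sizes

The obstruction in Theorem 3 relies on $3^T=n$. A constant factor of slack removes it.

**Theorem 4 (Port-exclusive rings with slack).** *Fix $\varepsilon>0$. If $3/2+\varepsilon\le3^T/n\le n^{1/4}$, the ring has a port-exclusive AllReduce with $T$ steps and*

$$\Gamma=(1+o(1))\,\frac{3n^2}{8\cdot3^T}\qquad(n\to\infty).$$

The delay matches Theorem 1. When $T=\lceil\log_3n\rceil$, it lies asymptotically between $n/8$ and $n/4$.

The algorithm uses Trivance only locally, first to collect sums over intervals and finally to distribute values to intervals. All long messages travel in one middle step. Each serves a rectangle of source–target pairs, and a slightly tilted tiling gives each sender one rectangle in each direction. Appendix B contains the proof.

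## 5 Multidimensional Tori

Call $T$ *admissible* if $q^T\ge(1+a^{-1/4})n$, or if $q^T=n$ and all sides are powers of $q$. Every $T>\lceil\log_qn\rceil$ is admissible. For rings and square tori, so is $T=\lceil\log_qn\rceil$, except for a set of side lengths of density zero.

**Theorem 5 (Steps versus delay).** *For every admissible $T$, there is an AllReduce with at most $T$ steps and*

$$\Gamma\le\Phi+O\big(\Phi^{1-1/(8D)}+\lambda\big),$$

*where $\lambda=\log n$ for $D=1$ and $\lambda=1$ for $D\ge2$. Hence the least delay for admissible $T$ is $(1+o(1))\Phi$ whenever $\Phi/\lambda\to\infty$.*

The two lane directions become $2^D$ orthants. Different lanes visit the dimensions in different orders, and a random placement spreads their traffic over parallel links. Appendix C gives the proof.

For $D\ge2$, the delay becomes constant after about $\log_q(an)$ steps. A constant number of further steps brings it close to the ideal, even under the stricter port rule.

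**Theorem 6 (Near-ideal delay).** *Let $D\ge2$, and let $c$ be an integer with $8\le c\le\min_d\sqrt{a_d}$. There is a port-exclusive AllReduce with*

$$T\le\Big(1+\frac1D\Big)\log_qn+2Dc+O(1),\qquad D\Gamma\le1+O(1/c).$$

*Conversely, every AllReduce has $T\ge(1+1/D)\log_qn-\log_q\Gamma-O(1)$.*

The converse follows from Theorem 1 and $a\ge n^{1/D}$. The construction is in Appendix D. In it, each node sends at most $2D\Gamma m\le(2+O(1/c))m$ bits.

## 6 Evaluation

Our evaluation is analytical, and we report no simulations. The following delays are for $\log_3n$ steps on a ring.

| $n$ | Trivance | Counterflow (Lemma 3) | $b$ | Lower bound, rounded down |
|---|---|---|---|---|
| 243 | 121 | 114 | 3 | 91 |
| 729 | 364 | 330 | 3 | 273 |
| 6,561 | 3,280 | 2,712 | 9 | 2,460 |
| 531,441 | 265,720 | 208,200 | 81 | 199,290 |

For $D=2,3,4$, the leading term of the step count in Theorem 6 is about $1.02$, $0.75$ and $0.63$ times $\log_3n$. On sufficiently large tori with $D\ge3$, one algorithm therefore takes fewer steps than Trivance (L) and has less delay than Trivance (B).

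## 7 Discussion

**Practical scope.** The schedule of Section 4.1 is explicit. Theorems 4–6 are asymptotic, and we claim no gain from them at current machine sizes. As with Trivance, nodes may add the inputs in different orders, which matters in floating-point arithmetic.

**Open cases.** We do not determine the optimum for inadmissible $T$, or the port-exclusive optimum on rings with $1<\rho\le3/2$. We also do not claim that the error terms in Theorems 2 and 5 are tight.

## 8 Related Work

Trivance [1] is the closest work, and we use it as a subroutine. Our directed lanes run the pattern of Bruck et al. [2]. Step-optimal reduction for any number of fully connected nodes is due to Bruck and Ho [3] and Bar-Noy et al. [4]. Swing [5] and Bine trees [6] already let a node's direction depend on its parity. Their directions alternate over time, whereas ours stay fixed along a lane.

Trading steps for volume by inserting a full exchange between a partial Reduce-Scatter and an AllGather is classical [8, 9]. We use this idea, cyclic Reduce-Scatter patterns [2, 14], and the rotated dimension orders of Bucket [7]. Broadcast and gossip on circuit-switched tori of special sizes, with logarithmic round counts in base $2D+1$, appear in [11, 12]. Juurlink, Sibeyn and Rao [13] give asymptotically optimal tradeoffs for gossip on wormhole-routed rings, where data is concatenated rather than reduced.

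More recently, Lu et al. [15] minimize the sum of peak loads on square tori with one hop per round, which requires at least diameter-many rounds. Ballan and Cohen [16] and Yang [17] characterize optimal AllReduce bandwidth without a bound on the number of steps.

## 9 Conclusion

On power-of-three rings, the minimum step count forces a delay of $(3/8+o(1))n$, and exactly $(n-1)/2$ for port-exclusive schedules. The same counting bound gives the leading term on tori of fixed dimension and bounded aspect ratio, for every admissible step count with $\Phi/\lambda\to\infty$. Whether these schedules help on real hardware remains to be tested.

## References

1. A. Juerss, V. Addanki, S. Schmid. Trivance: Latency-optimal AllReduce by shortcutting multiport networks. arXiv:2602.17254.
2. J. Bruck, C.-T. Ho, S. Kipnis, E. Upfal, D. Weathersby. Efficient algorithms for all-to-all communications in multiport message-passing systems. *IEEE TPDS*, 1997.
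3. J. Bruck, C.-T. Ho. Efficient global combine operations in multi-port message-passing systems. *Parallel Processing Letters*, 1993.
4. A. Bar-Noy, J. Bruck, C.-T. Ho, S. Kipnis, B. Schieber. Computing global combine operations in the multiport postal model. *IEEE TPDS*, 1995.
5. D. De Sensi, T. Bonato, D. Saam, T. Hoefler. Swing: Short-cutting rings for higher bandwidth Allreduce. *NSDI*, 2024.
6. D. De Sensi et al. Bine trees: Enhancing collective operations by optimizing communication locality. arXiv:2508.17311.
7. P. Sack, W. Gropp. Collective algorithms for multiported torus networks. *ACM TOPC*, 2015.
8. M. Barnett, R. Littlefield, D. Payne, R. van de Geijn. Global combine algorithms for 2-D meshes with wormhole routing. *JPDC*, 1995.
9. D. Kolmakov, X. Zhang. A generalization of the Allreduce operation. arXiv:2004.09362.
10. F. T. Leighton. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.
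11. J. Peters, M. Syska. Circuit-switched broadcasting in torus networks. *IEEE TPDS*, 1996.
12. O. Delmas, S. Pérennes. Circuit-switched gossiping in 3-dimensional torus networks. *Euro-Par*, 1996.
13. B. Juurlink, J. Sibeyn, P. S. Rao. Gossiping on meshes and tori. *IEEE TPDS*, 1998.
14. J. L. Träff. Optimal, non-pipelined reduce-scatter and allreduce algorithms. arXiv:2410.14234.
15. T. Lu, X. He, Q. Yan, X. Tang. Chunk granularity and load tradeoffs for AllReduce on even square tori. arXiv:2612.38332.
16. N. Ballan, R. Cohen. DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing. arXiv:2610.15704.
17. R. Yang. A theory of collective communications. arXiv:2612.45381.

## Appendix A. Two Standard Tools

**Reversal.** In a phase that only copies and adds, an input occurs in an output once for each data-flow path between them. Reversing time and all routes, and exchanging copying with adding, transposes these counts. It preserves the step count, the delay and port-exclusivity. In particular, it turns a Reduce-Scatter into an AllGather.

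**Subtori.** Given $3\le a'_d\le a_d$, cut dimension $d$ into $a'_d$ *segments* at the points $\lfloor ya_d/a'_d\rfloor$. Products of segments are *boxes*. The *offset* of a node is its position relative to the first corner of its box.

Let $g\le\min_d\lfloor a_d/a'_d\rfloor$. For each $o\in\{0,\dots,g-1\}^D$, the nodes of offset $o$ form a copy of the torus with sides $a'_d$, whose links are realized by straight paths. The copies are node-disjoint, and a physical link lies on at most $g$ of these paths. Running an algorithm of delay $\Gamma'$ in every copy, on chunks of size $g^{-D}m$, therefore costs at most

$$g^{1-D}\Gamma' \tag{1}$$

and preserves port-exclusivity.

A move by $\delta$ in dimension $d$ becomes a move by at most $\lceil\delta a_d/a'_d\rceil$. If $\delta<a'_d/2$, this is at most $\lceil(a_d-1)/2\rceil\le a_d/2$. Shortest routes that move less than half of each side thus remain shortest.

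## Appendix B. Proof of Theorem 4

Let $B_1=3^{\lfloor(T-1)/2\rfloor}$ and $B_2=3^{\lceil(T-1)/2\rceil}$, so that $B_1B_2=\rho n/3$. Put $P=\lceil n^{1/3}\rceil$, $M=P^2+1$ and $A=n/(2M)$. Cut the ring into $2M$ segments as in Appendix A.

**Tiling.** We use the classical Pythagorean tiling by squares of two sizes. The map $(x,y)\mapsto Px+y\bmod M$ is a bijection from

$$Q=\{0,\dots,P-1\}^2\cup\{(P,0)\}$$

to $\mathbb Z_M$. If $\Lambda$ is its kernel in $\mathbb Z_{2M}^2$, the translates of $Q$ by $\Lambda$ therefore partition all pairs of segments. Since $\gcd(P,M)=1$, every coset of $\Lambda$ pairs each $x$ with exactly two values $y,y+M$, and each $y$ with exactly two values $x,x+M$.

Let $p_i=\lfloor B_i/A\rfloor-3$. These numbers are $\Omega(n^{1/6})$ and $O(n^{7/24})=o(P)$. Cut $Q$ into rectangular *pieces* with sides at most $p_1$ and $p_2$. Their number is

$$K=\lceil P/p_1\rceil\lceil P/p_2\rceil+1=(1+o(1))\frac{P^2A^2}{B_1B_2}=(1+o(1))\frac{3A}{2\rho}.$$

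As $\rho\ge3/2+\varepsilon$, we have $K\le\lfloor A\rfloor$ for large $n$. Give each piece its own offset $o<K$.

Consider a translate $X\times Y$ of this piece by an element of $\Lambda$. Its *sender* is the node of offset $o$ in the middle segment of $X$, rounding up. Its *receiver* is defined in the same way from $Y$. All nodes of $X$ are within distance $(p_1/2+1)A\le(B_1-1)/2$ of the sender. Likewise, all nodes of $Y$ are within $(B_2-1)/2$ of the receiver. A sender serves two rectangles with the same $X$, and a receiver serves two with the same $Y$.

**First phase.** Run $\log_3B_1$ steps of Trivance. The final window of a sender splits recursively into thirds, each summed at its center. On each level, at most two of these subwindows meet $X$ without being contained in it. For each of them, the center also computes the sum over the intersection with $X$. It appends this sum to its message to the center of the parent window, or keeps it if it is that center.

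Each sender thus learns the sum over $X$. A link lies in at most $B_1$ final windows, so every step has load $O(B_1)$.

**Middle step.** For each rectangle, the sender transmits the sum over $X$ to the receiver, which adds its two values. The sender–receiver pairs of one offset form a coset of $\Lambda$. The two displacements at a sender or receiver, counted in segments, are therefore $\delta$ and $\delta-M$ for some $0\le\delta<M$. If $\delta>0$, the shortest routes have opposite directions. If $\delta=0$, one transfer is local and only one message remains. So the step is port-exclusive.

For a fixed offset, the segment pairs whose routes can use a given directed link form a triangle of $M(M+1)/2$ points. The coset points in it carry disjoint translates of $Q$, all within distance $P$ of the triangle. There are thus at most $(M^2/2+O(PM))/M=M/2+O(P)$ of them. The load is at most

$$K\big(M/2+O(P)\big)=(1+o(1))\frac{3n}{8\rho}.$$

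**Last phase.** Apply the reversal of the first-phase construction, with $B_2$ and the intervals $Y$. It delivers each receiver's value exactly once to every node of its interval, adding values that meet. Since the rectangles partition all pairs, every node obtains each input exactly once.

The outer phases are port-exclusive and cost $O(B_2\log n)=O(n^{5/8}\log n)$. This is $o(\Phi)$, because $\Phi=\Omega(n^{3/4})$. ∎

## Appendix C. Proof of Theorem 5

We first recall a known result [3, 4], with a short proof.

**Lemma 4.** *Any $N\le q^r$ nodes can perform an AllReduce in $r$ steps, with one vector per message.*

*Proof.* Order the nodes cyclically and let $u_t=\lfloor(N-1)/q^{r-t}\rfloor$. Then $u_0=0$, $u_r=N-1$, and $u_t=qu_{t-1}+c_t$ with $0\le c_t<q$. After step $t$, each node keeps its own input and the sum over its $u_t$ successors.

These successors consist of the first $u_{t-1}$, followed by $q-1$ intervals. Of those, $c_t$ have length $u_{t-1}+1$ and the others have length $u_{t-1}$. Each interval sum is known after step $t-1$, to the first node of the interval or to its predecessor respectively. By rotational symmetry, each node sends and receives at most $q-1$ such sums. ∎

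Lemma 4 settles bounded $a$, so assume that $a$ is large.

**Lemma 5.** *If $T$ is admissible and $\rho\le a$, there is a $T$-step AllReduce with $\Gamma\le\Phi+O(a^{3/4})$ whose routes move less than half of each side.*

*Proof.* **Cells.** Let $w=q^k$ be the largest power of $q$ with $w\le a^{1/3}$. Cut every dimension into $w$ segments and call the boxes *cells*, indexed by $z\in\mathbb Z_w^D$. Their average size is $\nu=n/w^D=\Omega(a^{2/3})$. The largest and smallest sizes satisfy $\nu^\pm=(1+O(a^{-2/3}))\nu$.

Write $T-Dk=r_1+r_2$ with $|r_1-r_2|\le1$. Put $B_i=q^{r_i}$ and $h_i=\lceil\nu^+/B_i\rceil$. Then $B_1B_2=\rho\nu$, $h_i=O(\sqrt\nu)$, and

$$h_1h_2\le\nu\big(1/\rho+O(a^{-1/3})\big). \tag{2}$$

It follows that

$$h_1h_2\le\nu^-\le\nu^+\le\min(h_1B_1,h_2B_2). \tag{3}$$

Indeed, if $\rho\ge1+a^{-1/4}$, the first inequality follows from (2). In the other admissible case, all cells have size $B_1B_2=h_1h_2$.

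**Roles.** We describe the schedule on abstract roles, as many per cell as it has nodes. Each cell $z$ has *source blocks* $(i,z)$ for $0\le i<h_1$ and *target blocks* $(j,z)$ for $0\le j<h_2$.

Group the indices $i$ into *bundles* of size $2^D$, leaving fewer than $2^D$ over. Identify the members of a bundle $I$ with the vectors $f\in\{0,1\}^D$, and write its blocks as $S_I(y)$ with $y=2z+f\in\mathbb Z_{2w}^D$. In the same way, bundle the indices $j$ and write the target blocks of a bundle $J$ as $R_J(y)$. We create two kinds of lanes.

- For each pair $(I,J)$ and each $\sigma\in\{\pm1\}^D$, a *directed lane* has one role for every $y\in\mathbb Z_{2w}^D$. This role lies in cell $\lfloor y/2\rfloor$ and belongs to $S_I(y)$ and $R_J(y-\tau)$, where $\tau_d=(1-\sigma_d)/2$.
- For each pair $(i,j)$ with at least one unbundled index, a *plain lane* has one role in every cell $z$. It belongs to source block $(i,z)$ and target block $(j,z)$. There are $O(\sqrt\nu)$ plain lanes.

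Every cell now has $h_1h_2$ roles, every source block has $h_2$, and every target block has $h_1$. By (3), we can add roles up to the size of each cell and assign each to one source block and one target block of that cell. We can do so with source blocks of size at most $B_1$ and target blocks of size at most $B_2$.

**Schedule.** First apply Lemma 4 to every source block.

The next $Dk$ steps are indexed by pairs $(t,\delta)$ with $0\le t<k$ and $1\le\delta\le D$. Assign shifts $\theta\in\mathbb Z_D$ to the pairs $(I,J)$ as evenly as possible, and give plain lanes shift 0. In step $(t,\delta)$, a lane works in dimension $d\equiv\delta+\theta\pmod D$. Role $y$ of a directed lane sends its value to $y+\sigma_dcq^te_d$ for $c=1,\dots,2D$. Role $z$ of a plain lane sends to $z\pm cq^te_d$ for $c=1,\dots,D$. Received values are added.

Finally apply Lemma 4 to every target block, with roles outside the lanes contributing nothing.

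**Correctness.** After the middle phase, a role of the plain lane $(i,j)$ holds the sum of all source blocks with index $i$. The member of $R_J(y)$ on the lane $(I,J,\sigma)$ holds the sum of $S_I(y')$ over a product of intervals. The $d$-th interval is $[y_d-w+1,y_d]$ if $\sigma_d=1$, and $[y_d+1,y_d+w]$ otherwise. These $2^D$ products partition $\mathbb Z_{2w}^D$. Every target block therefore accounts for each source block exactly once.

**Expected loads.** Route by shortest paths, correcting the coordinates in the order $1,\dots,D$. A lane message between different cells moves at most $(D/q)a_d+O(a^{2/3})<a_d/2$ in its intended direction, so its route has that direction. All other moves have length $O(a^{2/3})$.

For the analysis, first place every role independently and uniformly in its cell, allowing collisions. Fix a directed link in dimension $d$ that starts at a node $x$ in cell $Z$. A message from $u$ to $v$ can use it only if $v_i=x_i$ for $i<d$ and $u_i=x_i$ for $i>d$. This has probability at most

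$$\big(1+O(a^{-2/3})\big)\prod_{i\ne d}\frac w{a_i}\le\big(1+O(a^{-2/3})\big)\frac a{w\nu}. \tag{4}$$

In an outer step, messages join cells at distance $O(1)$, so only $O(\nu)$ of them can use the link. The expected load is $O(a^{2/3})$.

In step $(t,\delta)$, only $O(\nu)$ messages have an endpoint in $Z$. Any other message that uses the link works in dimension $d$ and jumps over $Z$ in the direction of the link. Plain lanes contribute $O(\sqrt\nu\,q^t)=O(\nu)$ such messages.

At most $2^{D-1}\lceil h_1h_2/(4^DD)\rceil$ directed lanes have the right dimension and sign. Each has $2^{D-1}$ choices for the other coordinates of $y$. For each choice, at most $\sum_{c=1}^{2D}cq^t=Dq^{t+1}$ messages jump over $Z$. By (2) and $q^{t+1}\le w\le a^{1/3}$, the number of messages that can use the link is at most

$$\frac{h_1h_2q^{t+1}}4+O(\nu)\le\frac{\nu q^{t+1}}{4\rho}+O(\nu).$$

By (4), the expected load is at most $aq^{t+1}/(4\rho w)+O(a^{2/3})$. The main terms sum to

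$$D\sum_{t<k}\frac{aq^{t+1}}{4\rho w}=\frac{qa}{8\rho}\cdot\frac{w-1}w<\Phi.$$

**Concentration.** Now place the roles by an independent uniform bijection in each cell. The messages of a step form a multigraph of degree at most $4D$, so they split into at most $8D$ matchings. Fix a matching and a link. Let $X$ count the messages of the matching on that link, and let $\mu=O(a)$ be its expectation under independent placement.

Put $\ell=\lceil a^{1/3}\rceil$ and $\eta=(1-2\ell/\nu^-)^{-2}=1+O(a^{-1/3})$. Any placement of $2\ell$ distinct roles is at most $\eta^\ell$ times as likely as under independent placement. Messages of a matching involve disjoint roles, so

$$\mathbb E[X(X-1)\cdots(X-\ell+1)]\le(\eta\mu)^\ell.$$

Markov's inequality gives

$$\Pr\big[X\ge\eta\mu+a^{0.7}+\ell\big]\le\Big(\frac{\eta\mu}{\eta\mu+a^{0.7}}\Big)^{\ell}\le\exp\big(-\Omega(a^{1/30})\big).$$

There are $O(nT)$ choices of step, matching and link, and $T=O(\log a)$. Hence some placement exceeds none of the expected loads above by more than $O(a^{0.7})$. It has $\Gamma\le\Phi+O(a^{0.7}\log a)$. ∎

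**Proof of Theorem 5.** If $\rho\le a^{1/8}$, then $\Phi=\Omega(a^{7/8})$ and $a^{3/4}=O(\Phi^{7/8})$, so Lemma 5 suffices.

Let $\rho>a^{1/8}$. We may assume that $\Phi\ge K$ for a large constant $K$. Otherwise, decrease $T$ until $K\le\Phi<qK$. Then $\rho>a/(8K)$, and the bound proved below is $O(\lambda)$.

Choose $i$ with $2\le\rho q^{-Di}<2q^D$. Use the subtori of Appendix A with $a'_d=\lceil a_d/q^i\rceil$ and $g=\min_d\lfloor a_d/a'_d\rfloor$. Then $a'_d=\Omega(\Phi)$, all segments have length at most $q^i$, and

$$g=q^i\big(1-O(\Phi^{-1}+q^{-i})\big)=q^i\big(1-O(\Phi^{-1/(8D)})\big). \tag{5}$$

Split the vector into $g^D$ chunks indexed by the offsets $o$. In every box, we reduce chunk $o$ to the node of offset $o$. For a node of offset $x$, let $\xi_d$ be $x_d-o_d$ modulo the length of its segment. Process the pairs $(t,d)$ with $0\le t<i$ lexicographically. Suppose that a node still holds chunk $o$ and that the base-$q$ digit $t$ of $\xi_d$ is $c\ne0$. It then hands its partial sum to $x-cq^te_d$, taken cyclically within the segment. This clears the digit, so after $Di$ steps the box sum sits at $\xi=0$.

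In each step, a node has at most $2D$ destinations and $2D$ sources. A message on level $t$ contains only chunks for which all $\xi_d$ are divisible by $q^t$. Its size is thus at most $q^{D(i-t)}g^{-D}m=O(q^{-Dt}m)$. A link carries $O(q^t)$ messages: on its line and segment, $O(q^t)$ messages wrap around, and the others have length $O(q^t)$. This Reduce-Scatter and its reversal together cost $O(\sum_{t<i}q^{(1-D)t})=O(\lambda)$.

Between them, run Lemma 5 in every subtorus with $T-2Di$ steps. The parameters of the subtorus are

$$\rho'=\rho q^{-Di}\big(1-O(1/\Phi)\big)\in[3/2,\,2q^D],\qquad \Phi'=q^{(D-1)i}\,\Phi\,\big(1+O(1/\Phi)\big).$$

For large $K$, the lemma applies and gives delay $\Phi'(1+O(\Phi^{-1/4}))$. By (1) and (5), the cost on the full torus is at most $\Phi(1+O(\Phi^{-1/(8D)}))$. The last claim of the theorem follows from Theorem 1. ∎

## Appendix D. Proof of Theorem 6

**Constant delay on special sizes.** Consider $\mathbb Z_b^D$ with $b=8q^j$. Let $\Lambda_0$ be the whole group. For $u=Dt+d$ with $0\le t<j$ and $1\le d\le D$, let $\Lambda_u$ consist of the vectors whose first $d$ coordinates are divisible by $q^{t+1}$ and whose others are divisible by $q^t$. Define

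$$S_u=\{0\}\cup\{\pm q^t(i\,e_d+q\,e_i):1\le i\le D\}.$$

We have $q^{t+1}e_i\in\Lambda_u$, and $0,\pm1,\dots,\pm D$ are all residues modulo $q$. So $S_u$ is a system of representatives for $\Lambda_{u-1}/\Lambda_u$. Every vector is therefore uniquely a sum of one element from each of $S_1,\dots,S_{Dj}$ and $\Lambda_{Dj}$.

Let $X_0(x)$ be the input of $x$, and put $X_u(x)=\sum_{v\in S_u}X_{u-1}(x+v)$. The total is the sum of $X_{Dj}$ over any coset of $\Lambda_{Dj}$. Split the vector into $q^j$ chunks indexed by the cosets of $\Lambda_j$, and proceed as follows.

1. In step $u=1,\dots,Dj$, node $x$ computes $X_u(x)$ on the chunks contained in $x+\Lambda_{\min(u,j)}$. Its peers hold $X_{u-1}$ on these chunks, because $S_u\subseteq\Lambda_{u-1}$.
2. Each coset of $\Lambda_{Dj}$ is a torus of side 8 whose nodes hold the same chunk. They sum it in $7D$ steps by passing values around its cycles, with load 1 per step.
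3. For $u=j,\dots,1$, node $x$ collects the finished chunks of its peers in $x+S_u$. This extends its own set from $x+\Lambda_u$ to $x+\Lambda_{u-1}$.

The $i$-th coordinate of $\pm q^t(ie_d+qe_i)$ has absolute value at least $q$. Route this displacement on a shortest path whose first and last hops are $\pm e_i$, using translates of one path for all senders. This makes the schedule port-exclusive. No route moves more than $b/4$ in any dimension.

By translation invariance, a step using $S_u$ puts $O(q^{u/D})$ messages on each link, each of size $q^{-\min(u,j)}m$. The schedule has $(D+1)j+7D$ steps. Since $D\ge2$, its delay is

$$O\Big(1+\sum_{u\le j}q^{u/D-u}+q^{-j}\sum_{u\le Dj}q^{u/D}\Big)=O(1).$$

**Constant delay on all sizes.** Given sides $a'_d\ge8$ of bounded ratio, take the largest $j$ with $b=8q^j\le\min_da'_d$. Cut every dimension into $b$ segments, so that boxes have $O(1)$ nodes. Reduce each box to its first corner along a spanning tree, run the schedule above on the corners, and broadcast back.

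This is port-exclusive, takes $(D+1)j+O(1)$ steps, and has delay $O(1)$. Its routes move at most $\lceil a'_d/4\rceil<a'_d/2$ in dimension $d$.

**Near-ideal delay.** On the given torus, take $a'_d=\lfloor a_d/c\rfloor\ge c$. All segments then have length $c$ or $c+1$. Split the vector into $2D$ parts, indexed by a shift $\theta\in\mathbb Z_D$ and a sign $\sigma$. Split each part into $c^D$ chunks indexed by $o\in\{0,\dots,c-1\}^D$.

There are $D$ stages of $c$ steps each. In stage $\delta$, part $(\theta,\sigma)$ works in dimension $d\equiv\delta+\theta\pmod D$. For every node $x$ whose offset in this dimension is some $f<c$, a message starts at $x+\sigma e_d$. It advances one hop per step in direction $\sigma e_d$ until it reaches the next node with offset $f$, which takes at most $c$ hops. At each node, including the first and last, it takes over and adds the remaining chunks of this part with $o_d=f$.

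Messages of one part start at different nodes and move in lockstep, while different parts use different directions. The stages are therefore port-exclusive, and each link carries at most one message per step. In stage $\delta$, this message has size $c^{-\delta}m/(2D)$. All stages together cost at most $\frac1{2D}\cdot\frac c{c-1}$.

Afterwards, the chunks with index $o$ sit on the subtorus of offset $o$, and their partial sums account for every input once. Run the constant-delay algorithm in all $c^D$ subtori, and then apply the reversal of the $D$ stages. By (1),

$$\Gamma\le\frac1D\cdot\frac c{c-1}+O(c^{1-D})=\frac{1+O(1/c)}D.$$

The number of steps is $2Dc+(D+1)j+O(1)$, and $j\le\log_q\min_da_d\le\frac1D\log_qn$. ∎
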